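# Near-Complete Detection of Network and Sensor Cyber-Attacks in Vehicle Platoons under Bounded Noise: Memory Bounds that Match up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative Adaptive Cruise Control (CACC) relies on communicated and measured data, all of which may be attacked. Keijzer and Ferrari characterized the attacks that leave the residual of a sliding mode observer exactly unchanged. In this paper their theorem is extended to the attacks that raise no alarm under unknown bounded noise and model uncertainty. The initial states and the follower's own dynamics are assumed known. A detector without false alarms is constructed that misses an attack only if the data can be explained by uncertainty at most $1+\delta$ times the given bounds. It works on an unbounded horizon with a clock, six continuous states and $O(\delta^{-1/2}\log^{9/2}(1/\delta))$ bits. Conversely, every deterministic, controller-independent detector with this guarantee, having $b$ bits and $n$ states that depend continuously on the data, needs $n+b=\Omega(\delta^{-1/2})$. The bounds concern memory, not computation time.

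## I. Introduction

A car in a CACC platoon can check the data it receives against a model of the platoon. Keijzer and Ferrari [1] analysed such a check, based on the sliding mode observer (SMO) of [2], under simultaneous attacks on the communicated input and all local measurements. Their main result [1, Theorem 4] gives three equivalent properties: the attack is stealthy in the sense of [3], it leaves the residual unchanged, and it belongs to an explicit family.

That theorem compares an attacked run with a healthy run having the same noise. The car does not know the noise and must use a threshold, and the theorem does not say which attacks stay below it. One such attack causes a collision in the simulations of [1].

Later work gives SMO thresholds with sufficient conditions for detection [4], and outer bounds on the effect of attacks that evade a given monitor [5]. The strongest test without false alarms is set-membership, or model invalidation [6], [7], but it uses a growing amount of data. Platoon detectors therefore use outer approximations such as ellipsoids [8]. Storing instead a general convex set of predecessor states in $\mathbb R^3$ to accuracy $\delta$ takes on the order of $\delta^{-1}$ bits [9]. To the author's knowledge, the memory actually needed to approach the strongest test has not been determined.

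For the model of [1], with known initial states and unstructured bounded uncertainty, the contributions are:

- The characterization of [1] is extended from unchanged residuals to absent alarms, up to a factor $1+\delta$ in the noise bounds, at every time and without detection delay.
- This is achieved with memory $\delta^{-1/2}$, up to logarithms, independently of the horizon. The main step shows that only a small part of a three-dimensional state set matters for the future.
- The exponent $1/2$ is proven optimal among deterministic, controller-independent detectors with continuous states and bits. In particular, no finite memory of this kind achieves $\delta=0$.

## II. CACC Platoon Model

### A. Vehicles and Attacks

As in [1], each car satisfies $\dot p=v$ and $\dot v=a$. Car $i$ and its predecessor obey
$$\tau_i\dot a_i=u_i-a_i,\qquad \hat\tau\dot a_{i-1}=u_{i-1}-a_{i-1}+\eta ,$$
where $\eta$ is the model uncertainty. Car $i$ receives
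$$u_a=u_{i-1}+\Delta u,\qquad \tilde y=(p_i-p_{i-1}-L_i,\ v_i-v_{i-1},\ v_i,\ a_i)^\top+\zeta+\Delta y .$$
The attack is $\Delta=(\Delta u,\Delta y)$, the disturbance is $d=(-\eta,\zeta)$, and the *record* available to car $i$ is $w=(u_i,u_a,\tilde y)$. All signals are measurable and locally bounded. The inputs are arbitrary, so no particular controller is assumed.

**Assumption 1.** Car $i$ knows $\tau_i$, $\hat\tau$, $L_i$ and both initial states. The disturbance is any signal with $|d|\le\bar d=(\bar\eta,\bar\zeta)$ element-wise, for known positive bounds.

Bounds on inputs are understood almost everywhere, and bounds on measurements at every time. Units are chosen so that $\hat\tau=\bar\eta=1$. The letter $C$ denotes constants that depend only on the noise bounds in these units, and $e_j$ are the standard basis vectors. The predecessor's state $x_{i-1}$ has the system matrices
$$A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-1\end{bmatrix},\quad E=e_3,\quad e^{Ar}=\begin{bmatrix}1&r&\kappa(r)\\0&1&1-e^{-r}\\0&0&e^{-r}\end{bmatrix},\tag{1}$$
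where $\kappa(r)=e^{-r}-1+r$. Note that $\kappa\ge0$ on $\mathbb R$, and $\kappa(r)\le\min(r,r^2/2)$ for $r\ge0$.

Car $i$ can compute its own state, and hence
$$y_1=p_i-L_i-\tilde y_1,\quad y_2=v_i-\tilde y_2,\quad y_3=\tilde y_3-v_i,\quad y_4=\tilde y_4-a_i .$$

**Definition 1.** An *explanation of level $\gamma$* on $[0,t]$ is a solution of $\dot x=Ax+E(u_a+\omega)$, $x(0)=x_{i-1}(0)$, such that on $[0,t]$
$$|\omega|\le\gamma,\qquad |y_j-x_j|\le\gamma\bar\zeta_j\ \ (j=1,2),\qquad |y_j|\le\gamma\bar\zeta_j\ \ (j=3,4).$$

A record can occur without an attack exactly when it has an explanation of level 1.

### B. Considered Detectors

A detector is a deterministic causal rule that raises alarms based on the record. It is *silent* on an interval if it raises none there.

**Definition 2.** A detector is *sound* if it is silent on $[0,t]$ whenever an explanation of level 1 exists on $[0,t]$. It is *$\delta$-complete* if it is sound and silence on $[0,t]$ implies that an explanation of level $1+\delta$ exists on $[0,t]$.

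**Definition 3.** A detector has *memory $(n,b)$* if it has a state $(\xi,q)\in\mathbb R^n\times\{0,1\}^b$ such that:

1. For $s<t$, the state at $t$ is determined by $s$, $t$, the state at $s$ and the record on $(s,t]$.
2. The alarm at $t$ is determined by $t$, the state at $t$ and $w(t)$.
3. The map from the record to $\xi(t)$ is continuous on every finite-dimensional affine space of smooth records on $[0,t]$.

Without a condition such as 3), one real number could encode an unlimited amount of data.

## III. Set-Based Estimation Method

In this section it is shown how the recent measurements and the set of possible states can both be compressed. Fix a small $\varepsilon>0$ and put
$$h=\sqrt\varepsilon,\qquad T=\lceil\ln(1/\varepsilon)\rceil,\qquad R=2\max(1,\bar\zeta_1,\bar\zeta_2),\qquad\Lambda=2R .$$
A *path* is a solution of $\dot z=Az+E\omega$ on $[0,T]$ with $|\omega|\le1$. If $z(0)\in[-R,R]^3$, then
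$$|z_3|\le R,\quad|\dot z_3|\le\Lambda,\quad|z_2|\le\Lambda T,\quad|z_1|\le3RT^2.\tag{2}$$
Let $\mathcal C=\{\pm e_1,\pm e_2\}$. Given functions $U=(U_c)_{c\in\mathcal C}$, a path *obeys $U$ within $\Gamma$* if $c^\top z\le U_c+\Gamma$ for all $c$. For $\Gamma=0$ it *obeys* $U$.

### A. Compression of the Measurements

The following registers are samples of a Moreau envelope, as in max-plus approximation with quadratic basis functions [10]. For bounded $U_c$ on $[0,t]$, $t\le T$, and $g\in h\mathbb Z\cap[-T,2T]$, let $U_c^g$ be
$$\inf_{0\le s\le t}\big(U_c(s)+\Lambda(s-g)^2\big)$$
rounded down to $\varepsilon\mathbb Z$. These $O(T/h)$ numbers are running minima, so they can be updated recursively. Define the continuous functions
$$\hat U_c(s)=\max_g\big(U_c^g-\Lambda(s-g)^2\big)+(2\Lambda+1)\varepsilon .$$

**Lemma 1.** On $[0,t]$, $\hat U_c\le U_c+(2\Lambda+1)\varepsilon$, and every path from $[-R,R]^3$ that obeys $U$ also obeys $\hat U$. This remains true for any $T\ge1$, and without rounding.

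*Proof.* The first claim is immediate. For the second, put $f=c^\top z$ and fix $s\in[0,t]$. By (2), some grid point $g$ lies within $h$ of $s+\dot f(s)/(2\Lambda)$. The function $\psi(r)=f(r)+\Lambda(r-g)^2$ satisfies $\ddot\psi\ge\Lambda$ and $|\dot\psi(s)|\le2\Lambda h$. Hence
$$\psi(s)\le\min_{[0,t]}\psi+2\Lambda\varepsilon\le U_c^g+(2\Lambda+1)\varepsilon ,$$
which gives $f(s)\le\hat U_c(s)$. ∎

### B. Extremal Paths

Let $K\subset[-R,R]^3$ be a convex body, that is, compact and convex with non-empty interior. Let the $U_c$ be continuous on $[0,T]$, and let $X$ be the set of end points of paths from $K$ that obey $U$.

The universal self-concordant barrier will be used [11, Ch. 4]. There is an absolute constant $\nu\ge1$ such that every such $K$ has a convex function $\Phi$ on its interior, with positive definite Hessian, which tends to infinity at the boundary and has the following properties. With $\|v\|_x^2=v^\top\nabla^2\Phi(x)v$, for interior points $x,x'$:

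- (B1) $\|v\|_x\le1$ implies $x+v\in K$.
- (B2) $(\nabla\Phi(x')-\nabla\Phi(x))^\top(x'-x)\ge\|x'-x\|_x^2/(1+\|x'-x\|_x)$.
- (B3) $\nabla\Phi(x)^\top(x''-x)\le\nu$ for all $x''\in K$.

For a target $z^*\in X$, minimize $\varepsilon\Phi(z(0))$ over the paths with
$$c^\top z(s)-U_c(s)\le\nu T\varepsilon\quad(c\in\mathcal C,\ s\in[0,T]),\qquad\|z(T)-z^*\|_\infty\le\nu T\varepsilon.\tag{3}$$
Write these constraints as $f_\iota(z)\le\nu T\varepsilon$, where $f_\iota(z)=c_\iota^\top z(s_\iota)+\text{const}$. The index set consists of $\mathcal C\times[0,T]$ and six separate end-point indices with $s_\iota=T$.

Since $z^*\in X$, some path $z^\circ$ from $K$ has all $f_\iota(z^\circ)\le0$. Moving its initial point slightly into the interior gives a strictly feasible path. A minimizer $z$ exists, because the sublevel sets of $\Phi$ are compact and the inputs form a weak-* compact set.

By the Lagrange multiplier theorem for strictly feasible convex problems [12, Sec. 8.3], there is a finite measure $\pi\ge0$, supported on the active constraints, such that $z$ minimizes $\varepsilon\Phi(z(0))+\int f_\iota(z)\,d\pi$ over all paths. Define the costate
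$$\lambda(t)=-\int_{\{s_\iota\ge t\}}e^{A^\top(s_\iota-t)}c_\iota\,d\pi,\qquad 0\le t\le T .$$
One such pair $(z,\lambda)$ is fixed for each target and called an *extremal*. A *contact* is an index $(c,s)\in\mathcal C\times[0,T]$ in the support of $\pi$. Primal-dual descriptions of uncertainty sets also appear, in discrete time, in [13].

**Lemma 2.** Extremals, labelled by superscripts, have the following properties.

1. $\lambda(0)=\varepsilon\nabla\Phi(z(0))$, and $\lambda_3\omega=|\lambda_3|$ almost everywhere.
2. $\|\lambda(t)\|_\infty\le1$, and $\lambda_3$ is 1-Lipschitz. If there is no contact with $c=\pm e_2$, then $\lambda_2$ is 1-Lipschitz and $\dot\lambda_3=\lambda_3-\lambda_2$.
3. At a contact $(c,s)$ of $z^j$, every extremal $z^l$ satisfies $c^\top(z^j-z^l)(s)\ge0$.
4. $D_{jl}(t)=\lambda^j(t)^\top(z^j-z^l)(t)$ is non-decreasing, and $D_{jl}(0)\ge-\nu\varepsilon$.

*Proof.* For the difference $(\tilde z,\tilde\omega)$ of two paths, variation of constants gives
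$$\lambda(t)^\top\tilde z(t)=-\int_{\{s_\iota\ge t\}}c_\iota^\top\tilde z(s_\iota)\,d\pi-\int_t^T\lambda_3\tilde\omega\,dr.\tag{4}$$
Thus the Lagrangian equals $\varepsilon\Phi(z(0))-\lambda(0)^\top z(0)-\int_0^T\lambda_3\omega$ plus a constant. This proves 1).

By (4), 1) and (B3), the mass of $\pi$ satisfies
$$\nu T\varepsilon\|\pi\|\le\int\big(f_\iota(z)-f_\iota(z^\circ)\big)d\pi\le\lambda(0)^\top(z^\circ(0)-z(0))\le\nu\varepsilon .$$
So $\|\pi\|\le1/T$. The entries of $e^{Ar}$ lie in $[0,T]$ for $0\le r\le T$, which bounds $\lambda$. The kernels $\kappa(r)$ and $1-e^{-r}$, extended by zero to $r<0$, are 1-Lipschitz. The kernel $e^{-r}$ occurs only with $s_\iota=T$, where no extension is needed. Hence $\lambda_3$ is 1-Lipschitz. The rest of 2) follows by differentiating the kernels in (1).

Statement 3) holds because the constraint is active for $z^j$ and satisfied by $z^l$. For 4), the end-point terms of (4) do not depend on $t$, and all other integrands are non-negative by 1) and 3). The bound at $t=0$ is (B3). ∎

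### C. Compression of the State Set

A family of extremals is called *$M$-separated* if $D_{jl}(0)+D_{lj}(0)\ge M\varepsilon$ for all $j\ne l$. The next lemma is the main step. It shows that these families are, up to logarithms, no larger than they could be for a planar convex set.

**Lemma 3.** There is a constant $M$, depending only on $R$, such that every $M$-separated family has at most $CT^3/h$ members.

*Proof.* The *scale* of a number $x$ *with floor $f$* is the least of $f,2f,4f,\dots$ that is at least $|x|$. If the scale is not $f$, it is less than $2|x|$. Signs and at most two scales will divide the family into $O(T^2)$ classes. It suffices to bound each class by $CT/h$.

*Common step.* For each extremal that has a contact, select one contact $(c,s)$, with $c=\pm e_2$ if possible. The members of a class share $c$ and a number $\rho\in[h,2]$, specified below. After changing the signs of $z,\omega,\lambda,c$ simultaneously, it may be assumed that $c\in\{e_1,e_2\}$.

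Cut $[0,T]$ into half-open cells of length $\rho/40$, the last one truncated. Consider the members whose contact times $s_j$ lie in a cell $J$ with left end $t_0$, and put $r_j=s_j-t_0$. In every class, either $\rho=h$, or all their $\lambda_3^j$ have the same non-zero sign throughout $J$. In the latter case their inputs agree on $J$. Since $0\le c^\top e^{Ar}E\le r$, Lemma 2.3 gives in both cases
$$c^\top e^{Ar_j}(z^j-z^l)(t_0)\ge-\varepsilon .$$
For $\theta_j\in[1/4,10]$ and $\mu_j\in[0,30]$, put
$$m^j=\theta_j\lambda^j(t_0)+\mu_je^{A^\top r_j}c .$$
Lemma 2.4 gives $\theta_jD_{jl}\ge D_{jl}/4-10\nu\varepsilon$. For $j\ne l$, separation therefore yields
$$(m^j-m^l)^\top(z^j-z^l)(t_0)\ge(M/4-20\nu-60)\varepsilon.\tag{5}$$

The numbers $\theta_j,\mu_j$ will be chosen so that two coordinates contribute at most $C\varepsilon$ to (5), with $C$ depending only on $R$. Fix $M$ so large that the remaining coordinate $k$ satisfies
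$$(m_k^j-m_k^l)(z_k^j-z_k^l)(t_0)\ge\varepsilon .$$
Let $V_J$ and $W_J$ be the oscillations (maximum minus minimum) of $m^j_k$ and $z_k^j(t_0)$ over the $N_J$ members in the cell. Sort the members by $z_k^j(t_0)$, which also sorts $m_k^j$. The Cauchy–Schwarz inequality for consecutive differences gives
$$N_J\le1+\sqrt{V_JW_J/\varepsilon}.\tag{6}$$
There are at most $CT/\rho$ cells. By Cauchy–Schwarz again, the class has at most $CT/h$ members provided that
$$\sum_JV_JW_J\le C\rho T.\tag{7}$$

If $(c,k)=(e_1,2)$ or $(e_2,3)$, so that $z_k=c^\top\dot z$, then
$$\sum_JW_J\le CT.\tag{8}$$
Indeed, for $s_j<s_l$ the function $c^\top(z^l-z^j)$ is non-positive at $s_j$ and non-negative at $s_l$. Its derivative is thus non-negative somewhere in between. By (2), the numbers $\chi_j=z_k^j(s_j)+\Lambda s_j$ then satisfy $\chi_j\le\chi_l$. They lie in an interval of length $CT$, so their oscillations over the cells sum to at most $CT$. Replacing $s_j$ by $t_0$ costs $C\rho$ per cell, which proves (8).

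*Case 1: a velocity contact, $c=e_2$.* Let $\rho$ be the scale of $\lambda_3(s)$ with floor $h$. Let $\alpha$ be the scale of $\lambda_1(t_0)$ with floor $\varepsilon^2$. A class fixes these scales and the two signs. If $\rho>h$, then $|\lambda_3(s)|>\rho/2$, and $\lambda_3$ keeps its sign on $J$.

Take $\theta=\alpha/|\lambda_1(t_0)|$ if $\alpha>\varepsilon^2$, and $\theta=1$ otherwise. Take $\mu=2-\theta\lambda_2(t_0)$, so that $m_2=2$. The coordinate $m_1$ is either common to all members or contributes at most $C\varepsilon^2T^2\le C\varepsilon$. Finally $|m_3|\le3\rho$, so (8) gives (7) with $k=3$.

*Case 2: only position contacts, $c=e_1$.* Let $\beta\le2$ be the scale of $\max(|\lambda_2(s)|,|\lambda_3(s)|^{1/2})$ with floor $h$. By Lemma 2.2, for $|t-s|\le\beta$,
$$|\lambda_2(t)|\le2\beta,\qquad|\lambda_3(t)|\le3\beta,\qquad|\dot\lambda_3(t)|\le5\beta .$$
A class fixes $\beta$, $\rho$, the signs of $\lambda_2(s)$ and $\lambda_3(s)$, and one of the subcases below. Always take $\mu=20-\theta\lambda_1(t_0)$. With $r=s-t_0$ and $\lambda$ evaluated at $t_0$,
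$$m_1=20,\quad m_2=\theta(\lambda_2-r\lambda_1)+20r,\quad m_3=\theta(\lambda_3-\kappa(r)\lambda_1)+20\kappa(r).$$

(a) Suppose $\beta=h$. Take $\rho=h$ and $\theta=1$. Then $|m_3|\le2\varepsilon$ and $|m_2|\le C\rho$, so (8) gives (7) with $k=2$.

(b) Suppose $\beta>h$ and $|\lambda_3(s)|>\beta^2/4$. Take $\rho=\beta$. On $J$, $\lambda_3$ differs from $\lambda_3(s)$ by at most $\beta^2/8$, so it keeps its sign. Since $\kappa(r)\le\beta^2/3200$, the number $\lambda_3-\kappa(r)\lambda_1$ has that sign and modulus in $[\beta^2/9,2\beta^2]$. Thus some $\theta\in[1/4,10]$ gives $m_3=\beta^2\operatorname{sgn}\lambda_3(s)$. Again $|m_2|\le C\rho$, and (8) gives (7) with $k=2$.

(c) Suppose $\beta>h$ and $|\lambda_3(s)|\le\beta^2/4$. Then $|\lambda_2(s)|>\beta/2$. Put $\sigma=\operatorname{sgn}\lambda_2(s)$, and let $\rho\le\beta$ be the scale of $\lambda_3(s)/\beta$ with floor $h$. On $J$, $\lambda_3$ differs from $\lambda_3(s)$ by at most $\beta\rho/8$, so it keeps its sign if $\rho>h$.

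The number $\lambda_2-r\lambda_1$ is within $\beta/20$ of $\lambda_2(s)$, and $20r\le\beta/2$. Thus some $\theta\in[1/4,10]$ gives $m_2=\sigma\beta$, and then $|m_3|\le C\beta\rho$. For (7) with $k=3$, it remains to prove
$$\sum_JW_J\le CT/\beta.\tag{9}$$

Take two members of the class with $s_l=s_j+\sigma\ell$, where $8\rho\le\ell\le\beta/2$. Put $(F,G,H)=(z^l-z^j)(s_j)$, and now write $\lambda=\lambda^j(s_j)$. Lemma 2.3 at both contacts, Taylor's formula and Lemma 2.4 give
$$F\le0,\qquad F+\sigma\ell G+\tfrac12\ell^2H\ge-C\ell^3,\qquad\lambda_1F+\lambda_2G+\lambda_3H\le\nu\varepsilon .$$
Multiply the second inequality by $|\lambda_2|/\ell$ and subtract the third:
$$\big(|\lambda_2|/\ell-\lambda_1\big)F+\big(|\lambda_2|\ell/2-\lambda_3\big)H\ge-C|\lambda_2|\ell^2-\nu\varepsilon .$$
The first term is non-positive, because $|\lambda_2|/\ell\ge1$. The coefficient of $H$ is at least $|\lambda_2|\ell/4$, because $|\lambda_3|\le\beta\rho$. As $\varepsilon\le\ell^2$, it follows that $H\ge-C\ell/\beta$. Hence, for a constant $C_1$, the quantity
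$$\chi_j=\sigma z_3^j(s_j)+C_1s_j/\beta$$
does not decrease from the earlier to the later of the two members.

Group the cells into windows of length $\beta/2$. Within a window, the $\chi_j$ lie in an interval of length $C$. Distinct cells whose indices agree modulo 321 are at least $8\rho$ apart, so their ranges of $\chi_j$ are ordered. The oscillations of $\chi_j$ over the cells of one window therefore sum to at most $C$. There are at most $CT/\beta$ windows, and $W_J$ exceeds the oscillation of $\chi_j$ on $J$ by at most $C\rho/\beta$. This proves (9).

*Case 3: no contact.* Now $\lambda(0)=e^{A^\top T}\lambda(T)$. The vector $v=(1,-1,1)^\top$ satisfies $Av=-v$, so $|\lambda(0)^\top v|\le3e^{-T}\le3\varepsilon$. Inequality (5) holds with $t_0=0$ and $\mu_j=0$, and
$$m^\top z=m_1(z_1-z_3)+m_2(z_2+z_3)+(m^\top v)z_3 .$$
A class fixes which of $\lambda_1(0),\lambda_2(0)$ is larger in modulus, its sign, and its scale $\alpha$ with floor $\varepsilon$. If $\alpha>\varepsilon$, choose $\theta\in[1,2]$ to make that coordinate of $m$ common to the class. Otherwise take $\theta=1$. Two of the three terms then contribute at most $C\varepsilon$ to (5), and both factors of the remaining term are bounded. The argument for (6) gives at most $C/h$ members. ∎

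**Theorem 1.** There is a polytope $P\subset K$ with at most $CT^3/h$ vertices such that, for every $z^*\in X$, some path from $P$ satisfies (3).

*Proof.* Take a maximal $M$-separated family, with initial points $x^j$. Let $x$ be the initial point of any extremal. By maximality and Lemma 2.1, some $j$ satisfies
$$(\nabla\Phi(x)-\nabla\Phi(x^j))^\top(x-x^j)<M .$$
By (B2), both $\|x-x^j\|_x$ and $\|x-x^j\|_{x^j}$ are at most $M+1$. By (B1), the point $x'=x+(x-x^j)/(M+1)$ lies in $K$. Since
$$x=\frac{M+1}{M+2}\,x'+\frac1{M+2}\,x^j ,$$
convexity and (B1) at $x^j$ show that $K$ contains the $\|\cdot\|_{x^j}$-ball of radius $1/(M+2)$ around $x$.

For each $j$, tile $\mathbb R^3$ by cubes of diameter $1/(M+2)$ in the Euclidean structure $\|\cdot\|_{x^j}$. Keep the cubes that lie in $K$ and within distance $M+2$ of $x^j$. At most $C$ cubes are kept for each $j$, and together they contain the initial points of all extremals. Let $P$ be their convex hull. ∎

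## IV. Detector Design

In this section a $\delta$-complete detector is constructed, and its memory is shown to be nearly minimal. Throughout, $\delta_0\in(0,1/2]$ is a sufficiently small constant.

### A. Sufficient Memory

The six continuous states are the state of car $i$ and a reference $\bar x$, with
$$\dot{\bar x}=A\bar x+Eu_a,\qquad\bar x(0)=x_{i-1}(0).$$
At the times $kT$, $k\ge1$, the components $\bar x_1,\bar x_2$ are reset to $y_1,y_2$. In block $k$, use the local time $s=t-kT\in[0,T]$, where values at $s=T$ are taken before the reset. Put
$$z=x-\bar x,\qquad U_{\pm e_j}=\pm(y_j-\bar x_j)+\bar\zeta_j\quad(j=1,2).$$

The bits hold the registers of Lemma 1 for the current block and a description of a set $K_k$, with $K_0=\{0\}$. An alarm is raised if one of the following occurs:

- $|y_j|>\bar\zeta_j$ for $j=3$ or $4$;
- $|y_j-\bar x_j|>4RT^2$ for $j=1$ or $2$;
- no path from $K_k$ obeys $\hat U$ on $[0,s]$.

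At the end of the block, one bit records the outcome of this test. Theorem 1 is then applied to $K_k$ and $\hat U$, with $P=\{0\}$ if $k=0$. The vertices of $P$ are rounded to $\varepsilon\mathbb Z^3$, giving $\tilde P$. The jump of $\bar x$ at the reset is rounded likewise, giving $\tilde o$. With $\Gamma=(\nu+4)T\varepsilon$, set
$$K_{k+1}=\{z(T):z\text{ is a path from }\tilde P\text{ obeying }\hat U\text{ within }\Gamma\}-\tilde o+[-\Gamma,\Gamma]^3.\tag{10}$$
This set is described by $\tilde P$, $\tilde o$ and the registers of block $k$ alone, so all older data are discarded. After an alarm the updates are irrelevant. Values outside their ranges are then clipped, and undefined updates are made arbitrarily.

**Theorem 2.** Under Assumption 1, for $0<\delta\le\delta_0$ and a suitable $\varepsilon$, this detector is $\delta$-complete for all $t\ge0$. Its memory is
$$n=6,\qquad b\le C\delta^{-1/2}\ln^{9/2}(1/\delta).$$
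On a fixed horizon $[0,T_0]$, $T_0\ge1$, there is also a $\delta$-complete detector with $n\le CT_0\delta^{-1/2}$ and $b=0$.

*Proof.* Let $\gamma=1+C_2T\varepsilon$, where the constant $C_2$ is determined below and $\varepsilon$ is so small that $\gamma\le2$. The following is proven by induction for $k\ge1$, provided that blocks $0,\dots,k-1$ were silent.

- (i) Every explanation of level 1 on $[0,kT]$ has $x(kT)-\bar x(kT)\in K_k$.
- (ii) Every point of $K_k$ equals $x(kT)-\bar x(kT)$ for an explanation of level $\gamma$ on $[0,kT]$.

Statement (ii) implies $K_k\subset[-R,R]^3$. For the first two coordinates this follows from the reset. For the third it follows from $\dot z_3=-z_3+\omega$ with zero initial value and $|\omega|\le2$. Silence makes (10) non-empty, so $K_k$ is a convex body and Theorem 1 applies. Note also that moving an initial point by $\varepsilon$ in the maximum norm, with the same input, moves the path by at most $3T\varepsilon$.

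For (i), an explanation of level 1 gives a path from $K_k$ that obeys $U$, and hence $\hat U$ by Lemma 1. Theorem 1 and rounding give a path from $\tilde P$ whose constraint and end-point errors are at most $(\nu+3)T\varepsilon$. Rounding the jump adds at most $\varepsilon$. The new value of $x-\bar x$ therefore lies in (10).

For (ii), take a point of (10) and a path that generates it. Move its initial point back into $P\subset K_k$. By Lemma 1, the new path obeys $U$ within $CT\varepsilon$. After the reset it misses the chosen point by at most $CT\varepsilon$. As $(A,E)$ is controllable, this miss can be removed during the last unit of time by changing the input and the state by at most $CT\varepsilon$.

The result satisfies the bounds of Definition 1 on block $k$ at level $1+C_2T\varepsilon$, with $C_2$ independent of $k$. For $k\ge1$, append it to the explanation that (ii) provides for its initial point. The level of the concatenation is the maximum of the two levels, so errors do not accumulate. This completes the induction.

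Soundness follows, block by block, from (i), (2) and Lemma 1. If the detector is silent on $[0,t]$, then some path from $K_k$ obeys $\hat U$ up to the current time. Lemma 1 and (ii) turn it into an explanation of level $\gamma$.

Take $\varepsilon=\delta/(2C_2\ln(1/\delta))$. For small $\delta$, $T\le2\ln(1/\delta)$ and so $\gamma\le1+\delta$. The detector stores $O(T^3/h)$ multiples of $\varepsilon$ of size $O(T^2)$, each taking $O(T)$ bits. Thus $b\le CT^4\varepsilon^{-1/2}$, as claimed.

On a fixed horizon, use one block with $T=T_0$, $\varepsilon=\delta/C$ and unrounded registers. These depend continuously on the record, and Lemma 1 gives the claim. ∎

### B. Necessary Memory

The lower bound combines a fooling-set argument, familiar from communication complexity, with Gromov's Gaussian waist inequality [14], [15, Theorem 1.1]. Let $G_N$ denote the standard Gaussian measure and $B^N$ the Euclidean unit ball. For $1\le n\le N$, the inequality states that every continuous map $\mathbb R^N\to\mathbb R^n$ has a fibre $L$ with
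$$G_N(L+rB^N)\ge G_n(rB^n)\quad\text{for all }r>0.\tag{11}$$

**Theorem 3.** Under Assumption 1, for $0<\delta\le\delta_0$, every detector with memory $(n,b)$ that is $\delta$-complete on the horizon $[0,4]$ satisfies $n+b\ge\delta^{-1/2}/C$.

*Proof.* *A family of healthy records.* Take $u_i=u_a=y_3=y_4=0$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 0 on $[0,1/2]$ and to 1 on $[1,4]$. Let $x^\circ$ be the trajectory from $x_{i-1}(0)$ with $\omega=\chi$. Below, $x$, $y_1$ and $y_2$ are measured relative to $x^\circ$.

For an integer $N$, now put $h=1/(4N)$ and $s_k=1+(4k-2)h$, $1\le k\le N$. Fix a smooth $\psi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For $\theta\in[0,1]^N$, define a record on $[0,2]$ by
$$y_1=\chi\,(U_\theta-\bar\zeta_1),\qquad y_2=0,\qquad U_\theta(s)=\alpha\Big(s^2+h^2\sum_k\theta_k\,\psi\big(\tfrac{s-s_k}h\big)\Big).$$
The affine function $\ell_k(s)=\alpha(s^2-(s-s_k)^2+h^2\theta_k)$ satisfies $0\le U_\theta-\ell_k\le C\alpha$, and $\ell_k(s_k)=U_\theta(s_k)$.

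The trajectory $x^k=(\ell_k,\dot\ell_k,0)$ solves $\dot x=Ax$. Use it on $[1/2,4]$, and reach it from zero during $[0,1/2]$ with input and state of size $C\alpha$. For a small constant $\alpha>0$, both $0$ and $U_\theta-\bar\zeta_1$ are within $\bar\zeta_1$ of $\ell_k$, and hence so is $y_1$. Thus every $x^k$ is an explanation of level 1 on $[0,2]$.

*Different parameters need different states.* Suppose $\theta$ and $\theta'$ give the same detector state at time 2. Fix $k$. Continue the record of $\theta$ along $x^k$, with admissible noise such that
$$y_1(3)-x_1^k(3)=\bar\zeta_1,\qquad y_2(3)-x_2^k(3)=-\bar\zeta_2,\qquad y_2(4)-x_2^k(4)=\bar\zeta_2 .$$
The detector is silent on this record. By soundness on $[0,2]$ and Definition 3, it is also silent when the same continuation follows the record of $\theta'$. That spliced record therefore has an explanation $x'$ of level $1+\delta$.

On $[1,4]$, the difference $\tilde x=x'-x^k$ solves $\dot{\tilde x}=A\tilde x+E\tilde\omega$ with $\tilde\omega\le\delta$, because $x^k$ uses the maximal input $\omega=1$. The choice of noise gives
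$$\tilde x_1(3)\ge-C\delta,\qquad\tilde x_2(3)\le C\delta,\qquad\tilde x_2(4)\ge-C\delta .$$
By (1), $\tilde x_2(4)\le\tilde x_2(3)+(1-e^{-1})\tilde x_3(3)+\delta$, so $\tilde x_3(3)\ge-C\delta$. Solving backwards and using $\kappa\ge0$,
$$\tilde x_1(s_k)=\tilde x_1(3)-(3-s_k)\tilde x_2(3)+\kappa(s_k-3)\tilde x_3(3)-\int_{s_k}^3\kappa(s_k-r)\tilde\omega(r)\,dr\ge-C\delta .$$
On the other hand, $x_1'(s_k)\le U_{\theta'}(s_k)+\delta\bar\zeta_1$, so
$$\tilde x_1(s_k)\le\alpha h^2(\theta'_k-\theta_k)+\delta\bar\zeta_1 .$$
Exchanging the roles of $\theta$ and $\theta'$ gives $\|\theta-\theta'\|_\infty\le CN^2\delta$. Choose $N\ge\delta^{-1/2}/C$ such that this bound is at most $1/20$. For small $\delta$ one can take $N\ge400$.

*Counting states.* If $n>N/400$, the claim holds. Otherwise, add a constant state if needed, so that $1\le n\le N/400$. As in [15], transport $G_N$ to Lebesgue measure on the cube by the map $\Theta$ that applies the normal distribution function to each coordinate. This map is $1/2$-Lipschitz.

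Apply (11), with $r=2\sqrt n$, to the composition of $\Theta$ with $\theta\mapsto\xi(2)$. By Markov's inequality the right-hand side is at least $3/4$. So $\Theta(L)+\sqrt nB^N$ has volume at least $3/4$.

Points of $\Theta(L)$ with the same bits $q(2)$ are within Euclidean distance $\sqrt N/20$. Hence $\Theta(L)+\sqrt nB^N$ is covered by $2^b$ balls of radius $\sqrt N/10$. Each has volume at most $(2\pi e/100)^{N/2}\le2^{-N}$. Therefore $b\ge N-1$. ∎

**Remark 1.** Theorem 3 allows nonlinear and time-varying observers, and arbitrary decision rules. Thresholds that store switching instants as exact real numbers, as in [2], may violate Definition 3.3. They are covered once those numbers are stored in bits.

## V. Cyber-Attack Classification

In this section the results are expressed in terms of the attack. For $\varphi$ with Lipschitz second derivative and $\varphi(0)=\dot\varphi(0)=\ddot\varphi(0)=0$, let
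$$S\varphi=(-\hat\tau\dddot\varphi-\ddot\varphi,\ \varphi,\ \dot\varphi,\ 0,\ 0).$$
These are the stealthy attacks of [1, Theorem 4]. The sign in $\Delta\dot y_1=\Delta y_2$ is the one derived in the proof of that theorem, whose statement prints the opposite sign. Define the distance to this family by
$$\|\Delta\|_t=\min\{\gamma\ge0:\ |\Delta-S\varphi|\le\gamma\bar d\ \text{ on }[0,t]\text{ for some }\varphi\}.$$
This is a seminorm. The minimum is attained by weak-* compactness of the signals $\hat\tau\dddot\varphi+\ddot\varphi$ along a minimizing sequence.

**Theorem 4 (main result).** Let Assumption 1 hold and let $0<\delta\le\delta_0$. For any attack $\Delta$, admissible disturbance $d$ and time $t\ge0$, consider the statements:

1. Every sound detector is silent on $[0,t]$.
2. $\|\Delta+d\|_t\le1$.
3. The detector of Section IV-A is silent on $[0,t]$.
4. $\|\Delta+d\|_t\le1+\delta$.

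Then 1) ⇔ 2) ⇒ 3) ⇒ 4). Furthermore, let $\mathcal M(\delta)$ be the least $n+b$ among all detectors of Definition 3 that, used in 3), make 2) ⇒ 3) ⇒ 4) always true. Then
$$\frac1C\,\delta^{-1/2}\ \le\ \mathcal M(\delta)\ \le\ C\,\delta^{-1/2}\ln^{9/2}(1/\delta).$$
On any fixed horizon $T_0\ge4\hat\tau$, the least memory is $\Theta(\delta^{-1/2})$. No detector with finite memory $(n,b)$ makes 2) and 3) equivalent.

*Proof.* Write a candidate explanation as $x=x_{i-1}-(\varphi,\dot\varphi,\ddot\varphi)^\top$. Substitution in the model gives
$$(-\omega,\ x_1-y_1,\ x_2-y_2,\ y_3,\ y_4)=\Delta+d-S\varphi .$$
So an explanation of level $\gamma$ exists on $[0,t]$ if and only if $\|\Delta+d\|_t\le\gamma$. Thus 2) implies 1) by soundness. The converse holds because the detector that alarms exactly when no explanation of level 1 exists is sound.

Every record is produced by some attack. Hence 2) ⇒ 3) ⇒ 4) is the same as $\delta$-completeness, and the implications and memory bounds follow from Theorems 2 and 3. A detector that makes 2) and 3) equivalent would be $\delta$-complete for every $\delta>0$, which contradicts Theorem 3. ∎

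The theorem also classifies attack signals without reference to the unknown disturbance.

**Corollary 1.** In the setting of Theorem 4, fix an attack signal $\Delta$ on $[0,t]$.

1. The detector is silent for every admissible $d$ if $\|\Delta\|_t=0$, and only if $\|\Delta\|_t\le\delta$.
2. If $\|\Delta\|_t\le2$, some admissible $d$ hides the attack from every sound detector.
3. If $\|\Delta\|_t>2+\delta$, the detector raises an alarm by time $t$ for every admissible $d$.

*Proof.* The case $\|\Delta\|_t=0$ and statement 3) follow from $\|d\|_t\le1$, the triangle inequality and Theorem 4. If $\gamma=\|\Delta\|_t>0$, write $\Delta=S\varphi+\gamma d_0$ with $d_0$ admissible. Then $\|d_0\|_t=1$, so $\|\Delta\pm d_0\|_t=|\gamma\pm1|$. Taking $d=d_0$ proves 1), and taking $d=-d_0$ proves 2). ∎

The family characterized in [1] is the case $\|\Delta\|_t=0$.

## VI. Conclusion

Under bounded noise, the attacks that can evade detection in a CACC platoon are determined by their distance to the stealthy family of [1]. For known initial states and unstructured bounded uncertainty, it has been proven that the best possible test can be approached within a factor $1+\delta$, for all time, with memory of order $\delta^{-1/2}$ up to logarithms. No deterministic, controller-independent detector with continuous states and bits has a smaller exponent.

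Whether the logarithmic factor is needed on an unbounded horizon remains open. The construction solves convex problems whose computational cost has not been analysed, and its constants have not been optimized.
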